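# Staircase Convergence of Stair Preconditioned Conjugate Gradients in Trajectory Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parallel solvers for trajectory optimization often apply the Preconditioned Conjugate Gradient (PCG) method to a block tridiagonal system. The stair preconditioners designed for this system have been analyzed through condition numbers and eigenvalue counts, which only bound the number of iterations from above. We determine that number asymptotically, at every tolerance, as the time step tends to zero. For a generic problem with $n$ states and $N$ steps, the rescaled error curve converges to a staircase with exactly $n$ equally spaced jumps. Block Jacobi, the additive stair and the symmetric stair descend the same staircase at speeds $1$, $\sqrt{8/3}$ and $2$. The symmetric stair therefore saves $1-\sqrt{2/3}\approx18.4\%$ of the additive stair's iterations at every tolerance. Below a positive tolerance independent of $N$, it needs $(1+o(1))\,nN/2$ iterations, asymptotically as many as an exact solve.

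## I. Introduction

Direct methods for trajectory optimization solve a sequence of block tridiagonal linear systems, with one block row per time step. PCG suits these systems on parallel hardware because its matrix-vector products treat all time steps at once. Its running time then depends mainly on the number of iterations.

Bu and Plancher [1] introduced the symmetric stair preconditioner to reduce this number. They measured 17–25% fewer iterations than with the next best parallel preconditioner, and left bounds on iteration counts to future work. They also noted that common integrators give dynamics Jacobians of the form $I+hM$, a fact they used to show that certain blocks are invertible. This form suggests a further question: *if the control problem is fixed and the time step $h$ is refined, does the whole PCG convergence curve have a limit, and what is its shape?*

We answer this question for smooth time-varying problems of any state dimension $n$, for almost every terminal cost and initial state. The limit exists, and the choice among the stair preconditioners only rescales its horizontal axis (Theorem 4.4). With the symmetric stair, information crosses the horizon in $N/2$ iterations. The limiting error decreases continuously during each crossing, jumps down at the end of it, and first vanishes after $n$ crossings (Theorem 4.2). This gives asymptotically exact iteration counts (Theorem 4.5). The heights of the steps are essentially arbitrary, and some problems need all $n$ crossings to reduce the error by one percent (Theorem 5.1).

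## II. Background and Related Work

### A. Direct Trajectory Optimization

Rescale the horizon to $[0,1]$ and put $h=1/N$ and $t_k=kh$. Each step of a direct method solves a quadratic program in states $x_k\in\mathbb R^n$ and controls $u_k$:

$$
\begin{aligned}
\min\quad&\tfrac12x_N^TQ_fx_N+q_f^Tx_N+h\sum_{k<N}\left(\tfrac12x_k^TQ_kx_k+q_k^Tx_k+\tfrac12u_k^TR_ku_k+r_k^Tu_k\right)\\
\text{s.t.}\quad&x_0=x_s,\qquad x_{k+1}=A_kx_k+B_ku_k+hd_k .
\end{aligned}
$$

Here $Q_k,R_k,q_k,r_k,d_k$ are the values at $t_k$ of smooth functions, and $Q(t)$, $R(t)$, $Q_f$ are symmetric positive definite. The integrator gives $A_k=I+hM(t_k,h)$ and $B_k=hG(t_k,h)$ with $M$ and $G$ smooth. Controllability is not assumed.

Eliminating the states and controls leaves the positive definite Schur complement system $S\lambda^*=\gamma$, where

$$
\lambda^TS\lambda=\frac1h\sum_{k<N}\left(|Q_k^{-1/2}(\lambda_k-A_k^T\lambda_{k+1})|^2+|R_k^{-1/2}B_k^T\lambda_{k+1}|^2\right)+\lambda_N^TQ_f^{-1}\lambda_N, \tag{1}
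$$

$$
\gamma_0=x_s+Q_0^{-1}q_0,\qquad \gamma_{k+1}=hd_k+Q_{k+1}^{-1}q_{k+1}-A_kQ_k^{-1}q_k-B_kR_k^{-1}r_k, \tag{2}
$$

with $Q_f^{-1}q_f$ in place of $Q_N^{-1}q_N$.

### B. Convergence of Iterative Solvers

Let $\lambda^{(K)}$ be the $K$th PCG iterate, computed in exact arithmetic from $\lambda^{(0)}=0$. We study

$$
e_N(K)=\frac{\|\lambda^*-\lambda^{(K)}\|_S}{\|\lambda^*\|_S},\qquad K_N(\epsilon)=\min\{K:e_N(K)\le\epsilon\}.
$$

The numerator equals the error of the recovered states and controls in the norm of the cost Hessian.

Classically, $K_N(\epsilon)$ is at most the number of distinct eigenvalues of the preconditioned matrix, and at most $\lceil\frac12\sqrt\kappa\ln(2/\epsilon)\rceil$, where $\kappa$ is its condition number. See [3] for the limitations of such bounds. For the symmetric stair, Yang, Ohtsuka, Plancher and Jones [2] count at most $n\lfloor(N+1)/2\rfloor+1$ distinct eigenvalues. They also show that it is spectrally optimal within a family of multi-splittings.

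The closest exact results concern scalar model problems. Naiman, Babuška and Elman [4] and Naiman and Engelberg [5] count iterations for the discrete Poisson equation with particular solutions. Liesen and Tichý [6] analyze the next-to-last step for tridiagonal Toeplitz matrices. Rüde [7] observes stagnation followed by one sudden drop, which he explains by finite propagation speed. For general matrix sequences, Beckermann and Kuijlaars [8] bound the $N$th root of the error, which does not distinguish between fixed tolerances.

Several of our tools are classical. Extremal problems for entire functions of exponential type are Krein's continuous analogue of those for orthogonal polynomials [9]. Eigenvalue asymptotics and product estimates for Sturm–Liouville operators appear in [10], [11]. The compactness argument in Lemma 4.3 adapts Beurling's method of weak limits [12].

### C. Parallel Preconditioners

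Let $D$ be the block diagonal of $S$ and let $J=I-D^{-1}S$, whose eigenvalues lie in $(-1,1)$. The stair matrices $\Psi_l,\Psi_r$ consist of $D$ and the off-diagonal blocks of $S$ in alternate block rows. They satisfy $\Psi_l+\Psi_r=S+D$ and $\Psi^{-1}=D^{-1}(2D-\Psi)D^{-1}$. The two preconditioners compared in [1] are thus

$$
\Phi_{add}^{-1}=\tfrac12(\Psi_l^{-1}+\Psi_r^{-1})=(I+\tfrac12J)D^{-1},\qquad
\Phi_{sym}^{-1}=\Psi_l^{-1}+\Psi_r^{-1}-D^{-1}=(I+J)D^{-1}.
$$

In both cases $\Phi^{-1}S=y(J)$ for a polynomial $y$. The same holds for block Jacobi and for the $m$-step symmetric stair of [2].

Suppose that $y(1)=0$ and $y>0$ on $(-1,1)$. Let $Y=y(\sigma_*)$ be its maximum on $[-1,1]$, and define the *speed*

$$
c=\sqrt{2|y'(1)|/Y}.
$$

We call $y$ *admissible* if

$$
y'(\sigma)<0\quad\text{and}\quad(1-\sigma^2)\,y'(\sigma)^2\le c^2\,y(\sigma)\,(Y-y(\sigma))\qquad\text{for }\sigma_*<\sigma\le1. \tag{3}
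$$

All four preconditioners are admissible. The last column shows what the second inequality in (3) reduces to.

| Preconditioner | $y(\sigma)$ | $\sigma_*$ | $Y$ | $c$ | Inequality |
|---|---|---|---|---|---|
| Block Jacobi | $1-\sigma$ | $-1$ | $2$ | $1$ | an identity |
| Additive stair | $(1-\sigma)(1+\sigma/2)$ | $-1/2$ | $9/8$ | $\sqrt{8/3}$ | $\sigma\le1$ |
| Symmetric stair | $1-\sigma^2$ | $0$ | $1$ | $2$ | an identity |
| $m$-step symmetric stair | $1-\sigma^{2m}$ | $0$ | $1$ | $2\sqrt m$ | $m\sigma^{2m-2}\le\sum_{l=0}^{m-1}\sigma^{2l}$ |

## III. The Spectrum for Small Time Steps

In this section we locate the eigenvalues of $J$ and estimate the initial error in each eigenvector. Constants $C$ are independent of $N$, and $a\asymp b$ means $b/C\le a\le Cb$.

### A. The Limiting Problem

A block diagonal change of variables replaces $J$ by a similar matrix and leaves $e_N(K)$ unchanged. We use one to simplify $S$. The next two lemmas are proved in the appendix.

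**Lemma 3.1.** *For large $N$, a block diagonal change of variables brings the system to the form*

$$
v^TSv=\frac1h\sum_{k<N}|v_{k+1}-v_k|^2+\sum_{k=0}^Nv_k^TW_kv_k,
$$

*where, uniformly for $0<k<N$,*

$$
\begin{aligned}
W_0&=H_0+O(h),& W_k&=hV(t_k)+O(h^2),& W_N&=H_1+O(h),\\
\gamma_0&=b_0+O(h),&\gamma_k&=hg(t_k)+O(h^2),&\gamma_N&=b_1+O(h).
\end{aligned}
$$

*The functions $V,g$ are smooth, the matrices $H_0,H_1,V(t)$ are symmetric, and*

$$
\mathcal S(v)=\int_0^1\left(|v'|^2+v^TVv\right)dt+v(0)^TH_0v(0)+v(1)^TH_1v(1)\asymp\|v\|_{H^1}^2 .
$$

We work in these variables from now on. The form $\mathcal S$ corresponds to the eigenvalue problem

$$
-\phi''+V\phi=\omega^2\phi,\qquad \phi'(0)=H_0\phi(0),\qquad\phi'(1)=-H_1\phi(1). \tag{4}
$$

List its frequencies $\omega>0$ in increasing order and in groups of $n$, as $\omega_{j,i}$ with $j\ge0$ and $1\le i\le n$. Let $\phi_{j,i}$ be $L^2$-orthonormal eigenfunctions, and set

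$$
\ell(v)=b_0^Tv(0)+b_1^Tv(1)+\int_0^1g^Tv\,dt,\qquad
w_{j,i}=\frac{\ell(\phi_{j,i})^2}{\omega_{j,i}^2},\qquad
\Omega=H_0+H_1+\frac12\int_0^1V\,dt .
$$

We call the problem *generic* if the following conditions hold.

1. The $\omega_{j,i}$ are distinct and every $w_{j,i}$ is nonzero.
2. $\Omega$ has distinct eigenvalues $\nu_1<\dots<\nu_n$, and none of its eigenvectors is orthogonal to $b_0+b_1$ or to $b_0-b_1$.

**Lemma 3.2.** *Fix all data except $Q_f$ and $x_s$. For almost every $Q_f$, the problem is generic for almost every $x_s$.*

The problem is assumed generic throughout. We scale $\gamma$ so that $\sum w_{j,i}=\sup_v\ell(v)^2/\mathcal S(v)$ equals $1$.

### B. Eigenpairs of $J$

Write the eigenvalues of $J$ as $\cos\theta$ with $0<\theta<\pi$, and choose eigenvectors $v$ orthonormal for $\frac{h^2}{2}D$. To each eigenpair attach a frequency and a weight:

$$
\omega^N=N\theta,\qquad w^N=\frac{(\gamma^Tv)^2}{v^TSv}=\frac{(\gamma^Tv)^2}{(2N\sin(\theta/2))^2}.
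$$

Label them as above, with $0\le j\le N$, and set $w^N_{j,i}=0$ for $j>N$. The minimizing property of PCG reads

$$
\|\lambda^*-\lambda^{(K)}\|_S^2=\min_{\deg p\le K,\ p(0)=1}\ \sum_{j,i}w^N_{j,i}\,p\big(y(\cos h\omega^N_{j,i})\big)^2. \tag{5}
$$

**Lemma 3.3.** *As $N\to\infty$, $\omega^N_{j,i}\to\omega_{j,i}$ for each $(j,i)$, and $\sum_{j,i}|w^N_{j,i}-w_{j,i}|\to0$.*

*Proof.* Identify $v$ with its piecewise linear interpolant. By Lemma 3.1,

$$
|v^TSv-\mathcal S(v)|+\left|\tfrac{h^2}2v^TDv-\|v\|_{L^2}^2\right|\le Ch\|v\|_{H^1}^2,\qquad|\gamma^Tv-\ell(v)|\le Ch\|v\|_{H^1}.
$$

Piecewise linear functions approximate every element of $H^1$, so the min-max principle gives convergence of the frequencies.

The eigenvectors with a fixed label are bounded in $H^1$. Their weak limit points are normalized eigenfunctions for $\omega_{j,i}$, and hence equal $\pm\phi_{j,i}$. Thus each weight converges. Also, $\sum w^N_{j,i}=\sup_v(\gamma^Tv)^2/v^TSv\to1$. For nonnegative sequences these two facts imply convergence in $\ell^1$. ∎

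A polynomial of degree comparable to $N$ also resolves the high frequencies, so we need estimates across the whole spectrum.

**Lemma 3.4.** *Let $\eta_j=h\cot(\pi jh)$, and reverse the labels $i$ when $j>N/2$. As $\min(j,N-j)\to\infty$ with $j\ne N/2$,*

$$
\omega^N_{j,i}=\pi j+\eta_j\,(\nu_i+o(1)),\qquad w^N_{j,i}\asymp j^{-2}.
$$

*Proof.* The equation $Jv=\cos\theta\,v$ says that $v_{k-1}+v_{k+1}=\cos\theta\,(2I+hW_k)v_k$ for $0<k<N$, with

$$
v_1=\cos\theta\,(I+hW_0)v_0,\qquad v_{N-1}=\cos\theta\,(I+hW_N)v_N .
$$

Put $\eta=h\cot\theta$. Variation of constants, followed by substitution into the last equation, gives

$$
v_k=\cos(k\theta)v_0+\eta\sum_{l<k}\sin((k-l)\theta)W_lv_l,\qquad
\sin(N\theta)v_0=\eta\sum_{l=0}^N\cos((N-l)\theta)W_lv_l. \tag{6}
$$

Suppose that $N\theta=\pi j+\xi$ with $|\xi|\le\pi/2$. Then $|\eta|\le C/\min(j,N-j)=o(1)$. Since $\sum\|W_l\|\le C$, Equation 6 shows that $v_0\ne0$ and

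$$
|\xi|\le C|\eta|,\qquad v_k=\cos(\pi jt_k)v_0+o(1)|v_0|. \tag{7}
$$

In particular, $\pi(j\pm\frac12)$ is not a frequency. This remains true when every $W_l$ is multiplied by a common factor in $[0,1]$, and the eigenvalues of $J$ stay real along this deformation. At factor zero they are $\cos(\pi jh)$, $0\le j\le N$, each with multiplicity $n$. By continuity, the frequencies within $\pi/2$ of $\pi j$ are exactly the $n$ frequencies labeled $j$.

The mean value theorem gives $|\eta-\eta_j|\le C|\xi|/\min(j,N-j)^2$. Hence $\eta=\eta_j(1+o(1))$, and $\eta_j\ne0$ because $j\neq N/2$. Summation by parts gives

$$
h\sum_l\cos(2\pi jt_l)V(t_l)=O\big(h/\sin(\pi jh)\big)=o(1),
$$

so $\sum_l\cos^2(\pi jt_l)W_l=\Omega+o(1)$. Substituting (7) into the second part of (6) now yields

$$
(\xi/\eta_j)\,v_0=\Omega v_0+o(1)|v_0| .
$$

By (7), the vectors $v_0/\sqrt2$ of the $n$ eigenvectors are asymptotically orthonormal. They therefore approach, up to sign, the $n$ different unit eigenvectors of $\Omega$, and the ratios $\xi/\eta_j$ approach the $\nu_i$.

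A second summation by parts gives $\gamma^Tv=(b_0+(-1)^jb_1)^Tv_0+o(1)$. By genericity this is bounded away from zero. Since $2N\sin(\theta/2)\asymp j$, the weight estimate follows. ∎

Letting $N\to\infty$, and using genericity for the finitely many small $j$, we obtain

$$
\omega_{j,i}^2=\pi^2j^2+2\nu_i+o(1)\quad(j\to\infty),\qquad w_{j,i}\asymp(1+j)^{-2}\quad(j\ge0). \tag{8}
$$

## IV. The Convergence Staircase

Let $\mathcal E_\tau$ be the space of even entire functions $f$, real on the real axis, such that $|f(z)|\le C(1+|z|)^Ce^{\tau|\operatorname{Im}z|}$ for some $C$ depending on $f$. Define

$$
\|f\|^2=\sum_{j,i}w_{j,i}f(\omega_{j,i})^2,\qquad E(\tau)=\inf\{\|f\|:f\in\mathcal E_\tau,\ f(0)=1\}. \tag{9}
$$

The function $E$ depends on neither $N$ nor the preconditioner. We first determine its shape, and then show that it is the limit of the PCG error.

### A. The Shape of $E$

Call $\{\omega_{j,i}\}_{j\ge0}$ the $i$th *branch*, and put

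$$
\Delta_i(z)=(z^2-\omega_{0,i}^2)\prod_{j\ge1}\frac{\omega_{j,i}^2-z^2}{\pi^2j^2},\qquad\Pi_l=\Delta_1\cdots\Delta_l,\qquad\Pi_0=1 .
$$

Let $\operatorname{Re}z\ge0$, and let $\pi j$ be a nearest multiple of $\pi$. Cauchy–Schwarz gives $\sum_{l\ge0,\,l\ne j}|z^2-\pi^2l^2|^{-1}\le C(1+|z|)^{-1/2}$. Comparing with the product for $z\sin z$ and using (8), we find

$$
\Delta_i(z)=(1+o(1))\,\frac{z\sin z}{z^2-\pi^2j^2}\,(z^2-\omega_{j,i}^2)\qquad(|z|\to\infty). \tag{10}
$$

Hence $\Delta_i\in\mathcal E_1$, and

$$
|\Delta_i(z)|\asymp|z|e^{|\operatorname{Im}z|}\quad\text{for large }z\text{ with }\operatorname{dist}(z,\pi\mathbb Z)\ge1. \tag{11}
$$

This region contains the *large circles* $|z|=\pi(j+\frac12)$. Equation 10 also gives $|\Delta_i(\omega_{j,l})|\to|\nu_l-\nu_i|$. By genericity, $|\Delta_i|\asymp1$ on every branch other than the $i$th.

For $0\le\alpha\le1$, let $\mathcal H_\alpha$ be the Hilbert space of functions

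$$
f(z)=f(0)+z\int_0^\alpha\rho(t)\sin(zt)\,dt,\qquad\|f\|_{\mathcal H}^2=f(0)^2+\|\rho\|_{L^2}^2,
$$

with $f(0)$ and $\rho$ real. The Paley–Wiener theorem gives $\mathcal H_\alpha=\mathcal H_1\cap\mathcal E_\alpha$. By the Riemann–Lebesgue lemma,

$$
f(z)=o\big(|z|e^{|\operatorname{Im}z|}\big)\quad\text{as }|z|\to\infty,\qquad f\in\mathcal H_1. \tag{12}
$$

The next lemma is a Newton interpolation formula in which whole branches take the place of single nodes.

**Lemma 4.1.** *Let $\mathcal Z$ be the space of functions $f=\sum_{l=0}^{n-1}\Pi_lf_l$ with $f_l\in\mathcal H_1$.*

1. *The map $(f_0,\dots,f_{n-1})\mapsto(f(\omega_{j,i}))_{j,i}$ is an isomorphism of $\mathcal H_1^n$ onto the weighted space $\ell^2(w)$.*
2. *Let $s\in\{0,\dots,n-1\}$ and $s\le\tau<s+1$. Then $\mathcal Z_\tau=\{f\in\mathcal E_\tau:\|f\|<\infty\}$ consists exactly of the $f\in\mathcal Z$ with $f_s\in\mathcal H_{\tau-s}$ and $f_l=0$ for $l>s$.*

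*Proof.* 1) By the theory of Fourier sine series, $f\mapsto(f(\pi j)/(1+j))_{j\ge0}$ is an isomorphism of $\mathcal H_1$ onto $\ell^2$. By (8), $|f(\omega_{j,i})-f(\pi j)|\le C\|f\|_{\mathcal H}$. Sampling on branch $i$ instead is therefore a Hilbert–Schmidt perturbation, and so is Fredholm of index zero.

If $f\in\mathcal H_1$ vanishes on branch $i$, then $f/\Delta_i$ is entire. It tends to zero on the large circles by (11) and (12), so $f=0$. Sampling on each branch is thus an isomorphism.

On branch $l+1$, the functions $\Pi_0,\dots,\Pi_l$ are bounded above and below in modulus, and the later ones vanish. The full map is therefore block triangular with invertible diagonal blocks.

2) The functions described belong to $\mathcal Z_\tau$. Conversely, given $f\in\mathcal Z_\tau$, use part 1 to choose $f_l$ that reproduce its values at the frequencies. Then

$$
\Big(f-\sum_{l\le s}\Pi_lf_l\Big)\Big/\Pi_{s+1}
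$$

is entire and polynomially bounded on the large circles, so it is a polynomial. It tends to zero along the imaginary axis, by (11), (12) and $\tau<s+1$. Hence it vanishes.

It follows that $f_s=(f-\sum_{l<s}\Pi_lf_l)/\Pi_s$. By (11) and the maximum principle, $f_s\in\mathcal E_{\tau-s}$. Therefore $f_s\in\mathcal H_{\tau-s}$. ∎

**Theorem 4.2.** *We have $E(0)=1$, and $E(\tau)=0$ exactly when $\tau\ge n$. On each interval $[s,s+1)$ with $s=0,\dots,n-1$, the function $E$ is continuous and strictly decreasing. It jumps down at each of $\tau=1,\dots,n$. The height $\epsilon_*=E(n^-)>0$ of the last jump satisfies*

$$
\epsilon_*^{-2}=\sum_{j,i}\frac1{w_{j,i}}\prod_{(j',i')\ne(j,i)}\left(1-\frac{\omega_{j,i}^2}{\omega_{j',i'}^2}\right)^{-2}. \tag{13}
$$

*Proof.* The function $\Pi_n/\Pi_n(0)\in\mathcal E_n$ shows that $E(\tau)=0$ for $\tau\ge n$.

By Lemma 4.1, $\mathcal Z$ is a Hilbert space under $\|\cdot\|$, and $f(0)=\langle f,\chi\rangle$ for some $\chi\in\mathcal Z$. For $\tau<n$, let $P_\tau$ be the orthogonal projection onto the closed subspace $\mathcal Z_\tau$. The infimum in (9) is attained, and

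$$
E(\tau)=1/\|P_\tau\chi\|>0 .
$$

The space $\mathcal Z_0$ consists of the constants, so $E(0)=1$. Multiplying a minimizer by $\sin(\delta z)/(\delta z)$ strictly decreases its norm. Hence $E(\tau+\delta)<E(\tau)$ for every $\delta>0$.

For $\alpha<1$, the space $\mathcal H_\alpha$ is the intersection of the larger spaces in its family. For $\alpha>0$, it is the closure of the union of the smaller ones. Therefore $P_\tau\chi$ is continuous on each $[s,s+1)$. As $\tau\uparrow s$, it tends to the projection of $\chi$ onto

$$
\mathcal Z_{s^-}=\{f\in\mathcal Z:f_l=0\text{ for }l\ge s\}.
$$

Let $1\le s<n$. Then $\mathcal Z_s=\mathcal Z_{s^-}+\mathbb R\Pi_s$, so some nonzero $f\in\mathcal Z_s$ is orthogonal to $\mathcal Z_{s^-}$. There is a jump at $s$ provided that $f(0)\ne0$.

Suppose that $f(0)=0$. Since $f$ is even, $f/z^2$ is entire and lies in $\mathcal Z_s$. By (11) and (12), the coefficient of $\Pi_s$ in any element of $\mathcal Z_s$ is the limit of its ratio to $\Pi_s$ along the imaginary axis. This limit is finite for $f$ and thus zero for $f/z^2$. Hence $f/z^2\in\mathcal Z_{s^-}$, which gives the contradiction

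$$
0=\langle f,f/z^2\rangle=\sum_{j,i} w_{j,i}f(\omega_{j,i})^2/\omega_{j,i}^2>0 .
$$

Finally, $\mathcal Z_{n^-}=\mathcal Z$, so $\epsilon_*=1/\|\chi\|>0$. Let $\Lambda_{j,i}\in\mathcal Z$ equal $1$ at $\omega_{j,i}$ and $0$ at the other frequencies. It coincides with the multiple of $\Pi_n/(z^2-\omega_{j,i}^2)$ that has these values, because their difference divided by $\Pi_n$ is entire and tends to zero on the large circles. Parseval's identity $\|\chi\|^2=\sum\Lambda_{j,i}(0)^2/w_{j,i}$ is then Equation 13. ∎

Equation 13 is an infinite analogue of the next-to-last-step formula used in [6].

### B. The Limit of the PCG Error

Fix an admissible $y$. Put $\theta_*=\arccos\sigma_*$ and

$$
\psi(\theta)=\frac2c\arcsin\sqrt{y(\cos\theta)/Y},\qquad z^N_{j,i}=N\psi(h\omega^N_{j,i}).
$$

Then $\psi(0)=0$, $\psi'(0)=1$ and $\psi(\theta_*)=\pi/c$. Condition (3) gives $0<\psi'\le1$ on $[0,\theta_*)$. Because $y$ is a polynomial, also $\psi'(\theta)\ge(\theta_*-\theta)^C/C$ there. By Lemma 3.3, $z^N_{j,i}\to\omega_{j,i}$ for each fixed label.

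The substitution $f(z)=p\big(Y\sin^2\frac{cz}{2N}\big)$ turns Equation 5 into

$$
\|\lambda^*-\lambda^{(K)}\|_S^2=\min\Big\{\sum_{j,i}w^N_{j,i}f(z^N_{j,i})^2:\ f(z)=\sum_{l=0}^Ka_l\cos\frac{clz}N,\ \ f(0)=1\Big\}. \tag{14}
$$

To pass to the limit, we must rule out minimizers that are small at the nodes but very large between them.

**Lemma 4.3.** *Let $K$ depend on $N$ with $cK/N\to\tau<n$, and let $f^N$ be a minimizer in (14). There are constants $C,\beta$ such that $|f^N(z)|\le C(1+|z|)^\beta$ for all real $z$ and all large $N$.*

*Proof.* Choose $0<\delta<1$ with $\tau(\pi+\delta)<n\pi$. Consider the indices

$$
j_0\le j\le N\theta_*/\pi-j_0,\qquad j\ne N/2 .
$$

Call $\{z^N_{j,i}\}_{i=1}^n$ a *cluster*, with center $\zeta_j=N\psi(\pi jh)\asymp j$. By Lemma 3.4, we may fix $j_0$ so large that each cluster lies within $\delta/3$ of its center, its weights are at least $j^{-2}/C$, and its frequencies are at least $|\eta_j|/C$ apart.

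We first bound $f^N$ on the clusters. The minimum in (14) is at most $\sum w^N_{j,i}\le C$, so $|f^N(z^N_{j,i})|\le Cj$. Since $|j-N/2|\ge\frac12$,

$$
|\eta_j|\ge|\cos(\pi jh)|/(\pi j)\ge j^{-2}/C .
$$

The angles of cluster $j$ satisfy $\theta_*-\theta\ge h$ and $\theta\le Cjh$, and hence $\theta_*-\theta\ge1/(Cj)$. The lower bound on $\psi'$ now shows that its nodes are at least $j^{-C}/C$ apart. Thus, for a fixed integer $\beta\ge1$, all divided differences of $f^N$ within the cluster are at most $C(1+|\zeta_j|)^\beta$ in modulus.

Next we arrange the clusters along the real line. Since $\psi'\le1$, we have $0<\zeta_{j+1}-\zeta_j\le\pi$. Going from left to right, keep a center if it is at least $\delta$ beyond the last one kept. Discard those within distance $1$ of $\pi N/c$. Extend the remaining family by the symmetries $z\mapsto-z$ and $z\mapsto z+2\pi N/c$ of $f^N$.

The bound on divided differences persists, and distinct clusters are at least $\delta/3$ apart. Consecutive centers are at most $\pi+\delta$ apart, except for a bounded number of gaps of bounded length in each period. Every interval of length $2L\le N$ therefore contains at least $2L/(\pi+\delta)-C$ clusters.

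Let $\Theta_N$ be the maximum of $|f^N(z)|/(1+|z|)^\beta$ on $\mathbb R$, attained at $z_N^*$. Suppose that $\Theta_N\to\infty$ along a subsequence, and set

$$
\tilde f^N(z)=f^N(z_N^*+z)/f^N(z_N^*).
$$

Then $\tilde f^N(0)=1$ and $|\tilde f^N(z)|\le(1+|z|)^\beta$ on $\mathbb R$. The Phragmén–Lindelöf principle gives

$$
|\tilde f^N(z)|\le C(1+|z|)^\beta e^{(cK/N)|\operatorname{Im}z|}\qquad(z\in\mathbb C). \tag{15}
$$

A subsequence converges locally uniformly to an entire function $\tilde f$ with $\tilde f(0)=1$. It satisfies (15) with $\tau$ in place of $cK/N$.

Fix $L$. On the translated clusters in $[-L,L]$, the divided differences of $\tilde f^N$ are at most $C(1+L)^\beta/\Theta_N\to0$. Pass to a further subsequence along which these nodes converge. By Cauchy's formula, the divided differences converge to the possibly confluent divided differences of $\tilde f$. Each limiting cluster therefore contains $n$ zeros of $\tilde f$, counted with multiplicity.

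So $\tilde f$ has at least $2nL/(\pi+\delta)-C$ zeros in $[-L,L]$, for every $L$. Jensen's formula gives

$$
\frac{2nL}{\pi+\delta}-O(\log L)\le\frac1{2\pi}\int_0^{2\pi}\log|\tilde f(Le^{\mathrm it})|\,dt\le\frac{2\tau L}\pi+O(\log L).
$$

This contradicts the choice of $\delta$. Hence $\Theta_N$ is bounded. ∎

**Theorem 4.4.** *For a generic problem and an admissible preconditioner of speed $c$, let $cK/N\to\tau>0$. Then*

$$
E(\tau)\le\liminf e_N(K)\le\limsup e_N(K)\le E(\tau^-).
$$

*In particular, $e_N(K)\to E(\tau)$ whenever $\tau\notin\{1,\dots,n\}$.*

*Proof.* By Lemma 3.3, $\|\lambda^*\|_S\to1$, so it suffices to estimate the minimum in (14).

The lower bound is trivial for $\tau\ge n$. For $\tau<n$, Lemma 4.3 shows that the minimizers $f^N$ obey a bound of the form (15). Every subsequence thus has a further subsequence converging locally uniformly to some $f\in\mathcal E_\tau$ with $f(0)=1$. Along it, Lemma 3.3 and Fatou's lemma give $\liminf e_N(K)\ge\|f\|\ge E(\tau)$.

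For the upper bound, take $0\le\tau'<\tau$ and $f\in\mathcal E_{\tau'}$ with $f(0)=1$. Multiply $f$ by a high power of $\sin(\delta z)/(\delta z)$, with $\delta$ small. This does not increase $\|f\|$. It lets us assume that $f(z)=O(z^{-2})$ on $\mathbb R$ and that $f\in\mathcal E_{\tau''}$ for some $\tau''<\tau$. Consider the periodization

$$
\hat f^N(z)=\sum_{l\in\mathbb Z}f(z+2\pi Nl/c).
$$

The Fourier transform of $f$ vanishes outside $[-\tau'',\tau'']$, so $\hat f^N/\hat f^N(0)$ is feasible in (14) for large $N$. These functions are uniformly bounded on $\mathbb R$ and converge locally uniformly to $f$. Lemma 3.3 gives $\limsup e_N(K)\le\|f\|$. Take the infimum over $f$ and let $\tau'\uparrow\tau$. ∎

**Theorem 4.5.** *For $0<\epsilon<1$, let $\tau(\epsilon)=\min\{\tau:E(\tau)\le\epsilon\}$. For a generic problem and every admissible preconditioner,*

$$
\lim_{N\to\infty}\frac{K_N(\epsilon)}N=\frac{\tau(\epsilon)}c .
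$$

*Here $0<\tau(\epsilon)\le n$, and $\tau(\epsilon)=n$ if and only if $\epsilon\le\epsilon_*$.*

*Proof.* By Theorem 4.2, $E(\tau)>\epsilon$ for $\tau<\tau(\epsilon)$, and $E(\tau^-)<\epsilon$ for $\tau>\tau(\epsilon)$. Since $e_N(K)$ is nonincreasing in $K$, Theorem 4.4 gives the limit. The remaining claims follow from Theorem 4.2. ∎

Thus at every tolerance

$$
\frac{K_N^{sym}(\epsilon)}{K_N^{add}(\epsilon)}\to\sqrt{\frac23},\qquad\frac{K_N^{sym}(\epsilon)}{K_N^{\text{block Jacobi}}(\epsilon)}\to\frac12. \tag{16}
$$

For $\epsilon\le\epsilon_*$, the symmetric stair takes $(1+o(1))\,nN/2$ iterations. The eigenvalue count of [2] is therefore asymptotically sharp at a fixed positive tolerance. The same count is not sharp for the additive stair, which generically has about $nN$ distinct eigenvalues [2] but takes only $\sqrt{3/8}\,nN\approx0.612\,nN$ iterations.

## V. Examples and Comparison with Reported Results

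For the preconditioners of Section II-C, Lemmas 3.3 and 3.4 give $\kappa\sim(2N/(c\,\omega_{0,1}))^2$. In the limit, the symmetric stair thus lowers the condition number of the additive stair by one third, and by (16) it lowers the iteration count by 18.4%. The reductions measured in [1] on a pendulum, a cart pole and a manipulator are 33–34% and 17–25%. Those experiments use fixed grids and their own exit test, so the agreement is only indicative. No new experiments are reported here.

Theorem 4.5 also determines, in this limit, whether higher order stairs save work. In the cost model of [2], an iteration takes $4$ block products per time step with block Jacobi, $6$ with the additive stair, and $3m+3$ with the $m$-step symmetric stair. Dividing by $c$ gives total work proportional to $4$, about $3.67$, and $3(m+1)/(2\sqrt m)$. Among these choices, the plain symmetric stair ($m=1$) is the cheapest at every tolerance.

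To see how high the steps can be, consider $\dot x=u$ on a horizon of length $T$, with identity running costs and no linear terms. After rescaling time, $M=0$ and $G=Q=R=TI$. The construction in the appendix gives

$$
V=T^2I,\qquad H_0=0,\qquad H_1=TQ_f^{-1},\qquad\ell(v)=\sqrt T\,x_s^Tv(0),
$$

before the weights are normalized. Assume that $Q_f^{-1}$ has distinct eigenvalues $\mu_1<\dots<\mu_n$, and that $x_s$ has a nonzero component $\hat x_i$ along each unit eigenvector. On a short horizon, one crossing by PCG then does the work of a single conjugate gradient step on an $n\times n$ system.

**Theorem 5.1.** *Let $\epsilon_s$ be the relative energy error after $s$ steps of unpreconditioned CG on $Q_f^{-1}\lambda=x_s$, started at zero. The problem above is generic, and as $T\to0$,*

$$
E(\tau)\to\epsilon_{\lfloor\tau\rfloor}\qquad\text{uniformly for }0\le\tau<n .
$$

*Every sequence $1=\epsilon_0>\epsilon_1>\dots>\epsilon_{n-1}>0$ arises from some $Q_f$ and $x_s$.*

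*Proof.* Problem (4) decouples along the eigenvectors of $Q_f$. Its eigenfunctions are multiples of $\cos(\xi t)$, where $\xi\tan\xi=T\mu_i$ and $\omega^2=\xi^2+T^2$. Also $\Omega=TQ_f^{-1}+\frac12T^2I$, and genericity follows. As $T\to0$, uniformly in $j\ge1$,

$$
\omega_{0,i}^2=T(\mu_i+o(1)),\qquad\omega_{j,i}^2=\pi^2j^2+2T(\mu_i+o(1)),\qquad w_{0,i}\to\bar w_i,\qquad w_{j,i}\asymp T/j^2 .
$$

Here $\bar w_i$ is proportional to $\hat x_i^2/\mu_i$ and $\sum\bar w_i=1$. Thus $\epsilon_s^2$ is the minimum of $\sum_i\bar w_ip(\mu_i)^2$ over polynomials with $\deg p\le s$ and $p(0)=1$.

For the upper bound, take the minimizing $p$ and put $f(z)=p(z\sin z/T)\in\mathcal E_s$. Then $f(\omega_{0,i})\to p(\mu_i)$. At the other frequencies, whose total weight is $O(T)$, $f$ stays bounded. Hence $\|f\|\to\epsilon_s$.

For the lower bound, let $\tau\in[s,s+1)$, possibly depending on $T$. By Lemma 4.1, write the minimizer in (9) as $f=\sum_{l\le s}T^{-l}\Pi_lf_l$. Since $\omega_{j,i}^2-\pi^2j^2=O(T)$, the factor $1+o(1)$ in (10) is now $1+O(T)$ for all $z$. Therefore $|\Delta_i|\asymp T$ on the other branches, and $\Delta_i(\sqrt{Tx})/T\to x-\mu_i$. Moreover, sampling on each branch converges in operator norm to sampling at the points $\pi j$.

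The triangular system in Lemma 4.1 is thus uniformly invertible. Since $\|f\|\le1$,

$$
\|f_l\|_{\mathcal H}^2\le C\sum_{j,i}(1+j)^{-2}f(\omega_{j,i})^2\le C/T .
$$

It follows that $f_l(\sqrt{Tx})=f_l(0)+O(\sqrt T)$ for bounded $x\ge0$. The values $f(\omega_{0,i})$ are bounded, so the triangular equations with $j=0$ show successively that each $f_l(0)$ is bounded. Along subsequences, $f(\sqrt{Tx})$ therefore converges locally uniformly to a polynomial $p$ with $\deg p\le s$ and $p(0)=1$. This gives $\liminf\|f\|\ge\epsilon_s$.

To realize a given sequence, take $x_s=(1,0,\dots,0)^T$ and define $Q_f$ by

$$
\lambda^TQ_f^{-1}\lambda=\sum_{i=1}^n\frac{(\lambda_i-\lambda_{i+1})^2}{\epsilon_{i-1}^2-\epsilon_i^2},\qquad\lambda_{n+1}=0,\quad\epsilon_n=0 .
$$

This matrix is tridiagonal and irreducible, so it has simple eigenvalues and eigenvectors with nonzero first entries. The $s$th Krylov space is spanned by the first $s$ coordinate vectors. By Cauchy–Schwarz, the maximum of $\lambda_1^2/\lambda^TQ_f^{-1}\lambda$ on it is $1-\epsilon_s^2$. The relative error is therefore $\epsilon_s$. ∎

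In particular, $\epsilon_*$ can be arbitrarily close to $1$. For every $n$ there are problems on which a one percent error reduction costs $(1+o(1))\,nN/2$ symmetric stair iterations, which is $n$ times the number needed to cross the horizon.

Long horizons can make $\epsilon_*$ small. For $n=1$ and $Q_f=x_s=1$, the Krylov spaces of block Jacobi are spanned by the leading coordinates. Minimizing over functions supported in $[0,\tau]$ then gives $E(\tau)^2=1-\tanh(\tau T)$ for $\tau<1$, so $\epsilon_*^2=1-\tanh T$.

## VI. Conclusion and Future Work

As the time step is refined, the PCG error on a generic trajectory optimization problem converges to a staircase with one jump per state dimension. The control problem determines the staircase, and an admissible preconditioner determines only the speed at which it is traversed. This gives the leading term of the iteration count at every tolerance.

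The results concern exact arithmetic, a zero initial guess and the energy norm, and they give no rate of convergence in $N$. Such a rate would show how fine a grid must be for the jumps to appear. Warm starts, residual-based exit tests and rounding errors remain to be analyzed.

## VII. Appendix

*Proof of Lemma 3.1.* Let $X_k=X(t_k,h)$, where

$$
X(t,h)=Q(t+h)^{-1/2}(I+hM(t,h))^{-T}Q(t)^{1/2}=I+hX^{(1)}(t)+O(h^2).
$$

Substitute $\lambda_k=Q_k^{1/2}F_kv_k$ in (1). The $(k,k+1)$ block becomes $-h^{-1}F_k^TX_k^{-1}F_{k+1}$, which equals $-h^{-1}I$ if $F_{k+1}=X_kF_k^{-T}$. With this recursion, $\Gamma_k=F_kF_k^T$ satisfies

$$
\Gamma_{k+1}=X_k\Gamma_k^{-1}X_k^T. \tag{17}
$$

We choose $F_0$ so that the solution does not oscillate. Seek a symmetric $\tilde\Gamma(t,h)=I+\sum_{l=1}^3h^l\Gamma^{(l)}(t)$ that satisfies (17) up to $O(h^4)$. At order $h^l$, the equation expresses $2\Gamma^{(l)}$ as a smooth symmetric function of the data, the earlier coefficients and their derivatives. So $\tilde\Gamma$ exists, and $\Gamma^{(1)}$ is the symmetric part of $X^{(1)}$.

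Take $F_0=\tilde\Gamma(0,h)^{1/2}$. On matrices $I+O(h)$, the map in (17) has Lipschitz constant $1+O(h)$. Hence $\Gamma_k=\tilde\Gamma(t_k,h)+O(h^3)$. Since $F_{k+1}=X_k\Gamma_k^{-1}F_k$, we get $F_k=U(t_k)+O(h)$, where $U$ is the orthogonal solution of

$$
U'=(X^{(1)}-\Gamma^{(1)})U,\qquad U(0)=I .
$$

Using $I=F_k^T\Gamma_k^{-1}F_k$, the interior diagonal blocks give

$$
hW_k=F_k^T\left[I+(X_{k-1}X_{k-1}^T)^{-1}-2\Gamma_k^{-1}+Q_k^{1/2}B_{k-1}R_{k-1}^{-1}B_{k-1}^TQ_k^{1/2}\right]F_k .
$$

The terms of order $1$ and $h$ in the bracket cancel. Thus $W_k=hV(t_k)+O(h^2)$ with $V$ smooth. The same computation for the two end blocks gives

$$
H_0=\Gamma^{(1)}(0),\qquad H_1=U(1)^T\left[Q(1)^{1/2}Q_f^{-1}Q(1)^{1/2}-\Gamma^{(1)}(1)\right]U(1). \tag{18}
$$

The new right-hand side is $F_k^TQ_k^{1/2}\gamma_k$. Its expansions follow from (2), with

$$
b_0=Q(0)^{1/2}x_s+Q(0)^{-1/2}q(0). \tag{19}
$$

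Finally, backward recursion and Cauchy–Schwarz in (1) give

$$
\max_k|\lambda_k|^2\le C\Big(|\lambda_N|+\sum_{k<N}|\lambda_k-A_k^T\lambda_{k+1}|\Big)^2\le C\lambda^TS\lambda .
$$

Sampling a smooth $v$ and letting $N\to\infty$ yields $\max|v|^2\le C\mathcal S(v)$. Then $\int|v'|^2\le\mathcal S(v)+C\max|v|^2\le C\mathcal S(v)$. The bound $\mathcal S(v)\le C\|v\|_{H^1}^2$ is immediate, and both bounds extend to $H^1$ by density. ∎

*Proof of Lemma 3.2.* The quantities $V$ and $H_0$ do not depend on $Q_f$. By (18), $H_1$ is an invertible affine function of $Q_f^{-1}$. Hence $\Omega$ has distinct eigenvalues for almost every $Q_f$.

By the min-max principle, each ordered eigenvalue of (4) is locally Lipschitz in $H_1$. By Rademacher's theorem, all of them are differentiable at almost every $H_1$. Suppose that an eigenvalue is multiple at such a point.

The map $\phi\mapsto\phi(1)$ is injective on its eigenspace, because $\phi(1)=0$ forces $\phi'(1)=0$. We can therefore choose a symmetric $\Xi$ for which $\phi(1)^T\Xi\phi(1)$ takes both signs on that eigenspace. By first-order perturbation theory, the lowest of the coinciding eigenvalues has a negative one-sided derivative in both directions $\Xi$ and $-\Xi$. This contradicts differentiability, so the spectrum is simple for almost every $Q_f$.

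Fix such a $Q_f$. Only $b_0$ depends on $x_s$, through the invertible affine map (19). Since $\phi_{j,i}(0)\ne0$, each of the countably many remaining conditions excludes only a hyperplane of values of $x_s$. ∎

## References

[1] X. Bu and B. Plancher, "Symmetric stair preconditioning of linear systems for parallel trajectory optimization," arXiv:2309.06427, 2023.

[2] S. Yang, T. Ohtsuka, B. Plancher, and C. N. Jones, "Polynomial and parallelizable preconditioning for block tridiagonal positive definite matrices in optimal control," arXiv:2503.15269, 2025.

[3] E. Carson, J. Liesen, and Z. Strakoš, "Towards understanding CG and GMRES through examples," arXiv:2211.00953, 2022.

[4] A. E. Naiman, I. M. Babuška, and H. C. Elman, "A note on conjugate gradient convergence," *Numer. Math.*, vol. 76, 1997.

[5] A. E. Naiman and S. Engelberg, "A note on conjugate gradient convergence – Part II," *Numer. Math.*, vol. 85, pp. 665–683, 2000.

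[6] J. Liesen and P. Tichý, "On the worst-case convergence of MR and CG for symmetric positive definite tridiagonal Toeplitz matrices," *Electron. Trans. Numer. Anal.*, vol. 20, pp. 180–197, 2005.

[7] U. Rüde, "Conjugate gradient methods are not efficient: Experimental study of the locality limitation," arXiv:2601.10322, 2026.

[8] B. Beckermann and A. B. J. Kuijlaars, "Superlinear convergence of conjugate gradients," *SIAM J. Numer. Anal.*, vol. 39, 2001.

[9] H. Dym and H. P. McKean, *Gaussian Processes, Function Theory, and the Inverse Spectral Problem*. Academic Press, 1976.

[10] J. Pöschel and E. Trubowitz, *Inverse Spectral Theory*. Academic Press, 1987.

[11] D. Chelkak and E. Korotyaev, "Weyl–Titchmarsh functions of vector-valued Sturm–Liouville operators on the unit interval," *J. Funct. Anal.*, vol. 257, 2009.

[12] A. Beurling, *The Collected Works of Arne Beurling, Vol. 2: Harmonic Analysis*. Birkhäuser, 1989.
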